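# Near-Optimal Repair of Faulty Oracles for Automata via Tensor Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to repair a faulty membership oracle for an unknown automaton when no trusted label is available. The oracle is correct on a random $\frac12+\frac\delta2$ fraction of all words, an adversary chooses its other answers, and a repeated query gets the same answer. Ron and Rubinfeld (1995) showed how to correct such an oracle when the inputs are uniformly distributed and the errors are independent flips. We remove both assumptions and determine the exponent of the number of errors that must remain. Given any $T$ words, even words chosen with full knowledge of the errors, our polynomial time algorithm mislabels at most $\mathrm{poly}\cdot T^{1/2+\gamma}$ of them, for any fixed $\gamma>0$. Under the hypergraph planted clique conjecture, no polynomial time algorithm achieves $\mathrm{poly}\cdot T^{1/2-\gamma}$, although exhaustive search over deterministic automata achieves a bound independent of $T$. We also give a distribution-free learning algorithm that uses only unlabelled examples and the faulty oracle, with a matching conditional lower bound. Both algorithms apply to all Boolean functions of small Hankel rank over the reals, including unambiguous automata and decision trees.

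## 1 Introduction

This paper is about repairing a faulty oracle for a finite automaton. An unknown automaton labels every word, and an algorithm may ask the oracle for any label. Almost half of the answers can be wrong. The errors are persistent, so repetition does not help, and there is no second source of labels. The task is to find the true labels of the words we care about. Ron and Rubinfeld (1995) introduced this problem as a model of learning from a fallible expert. It also arises when a specification is extracted from a faulty implementation, or from a language model that gives a fixed answer to each prompt.

The problem lies between two well-studied ones. In self-correction (Blum et al., 1993), a wrong answer is repaired by querying related inputs, using algebraic identities known in advance. For an unknown automaton, the identities themselves must be found from the faulty answers. In distribution-free agnostic learning, the errors are arbitrary, and membership queries give no additional power (Feldman, 2009). We consider the intermediate noise model of Sloan (1988), which contains Massart noise (Massart and Nédélec, 2006).

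**Problem definition.** Let $\Sigma$ be a finite alphabet and $f:\Sigma^*\to\{\pm1\}$ the target. The *rank* of $f$ is the rank over $\mathbb R$ of its Hankel matrix $(f(uv))_{u,v\in\Sigma^*}$. We assume that it is at most $r$. This covers:

- deterministic finite automata (DFAs) with $r$ states;
- unambiguous automata with $r-1$ states;
- decision trees on $\{0,1\}^m$ with $\ell$ leaves, extended by $-1$ to other lengths, with $r=\ell(m+1)+1$.

Each word $w$ receives an independent sign $\sigma(w)$, equal to $+1$ with probability $\frac12+\frac\delta2$. An adversary sees $f$ and $\sigma$ and chooses an oracle $g:\Sigma^*\to\{\pm1\}$, subject only to

$$f(w)g(w)\ge\sigma(w)\qquad\text{for all } w. \tag{1}$$

We call such a $g$ *admissible*. The choice $g=\sigma f$ gives independent flips. The algorithm can query $g$ and has no other access to $f$. We consider two tasks.

- *Repair.* Given a set $S$ of at most $T$ words of length at most $m$, label them with as few errors as possible.
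- *Learning.* Given unlabelled samples from an unknown distribution $D$ on words of length at most $m$, output a hypothesis that approximates $f$ and makes no oracle calls.

Both $S$ and $D$ may depend on $\sigma$ and $g$. For example, $g$ may be wrong on every word of $S$. The algorithm knows $r,m,\delta$ and a confidence parameter $\beta$. We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $r,m,|\Sigma|,1/\delta$ and $\log(1/\beta)$. It never depends on $T$ or on the accuracy $\varepsilon$.

### 1.1 Previous Results

Ron and Rubinfeld (1995) correct and learn DFAs in polynomial time under the uniform distribution, with independent flips at a fixed rate below $1/2$. Decision trees can be learned under the uniform distribution with persistent flips (Jackson et al., 1999), and even agnostically (Gopalan et al., 2008). Awasthi et al. (2013) treat persistent flips for decision trees with local queries, again under distributional assumptions.

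A second line of work gives the learner trusted counterexamples. DFAs can then be learned when a random set of answers is missing (Bshouty and Owshanko, 2001, answering a question of Angluin and Slonim, 1994). They can also be learned in time polynomial in the total number of wrong answers (Angluin et al., 1997). The recent CAPAL procedure for persistent noise also uses counterexamples (see Chen et al., 2026). These algorithms do not apply when the faulty oracle is the only source of labels.

If $S=\Sigma^m$, the labels form a low-rank matrix with about $\sqrt T$ rows and columns, and standard matrix denoising leaves $\mathrm{poly}\cdot\sqrt T$ errors. A general set $S$ occupies a vanishing part of the matrix formed by its prefixes and suffixes, so this argument gives no useful bound on it. To our knowledge, no published polynomial time algorithm guarantees $o(T)$ errors on arbitrary sets, or learns under general distributions without trusted labels. This is so even for DFAs with independent flips.

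### 1.2 Our Contribution

We show that every set of words can be repaired almost as well as $\Sigma^m$.

**Theorem 1.1.** *Fix $\gamma>0$. There is a deterministic repair algorithm with running time $\mathrm{poly}\cdot T^{O(1)}$ and the following guarantee. With probability at least $1-\beta$ over $\sigma$, for every admissible $g$ and every set $S$ of at most $T$ words of length at most $m$, it mislabels at most $\mathrm{poly}\cdot T^{1/2+\gamma}$ words of $S$.*

For learning, some words must be excused. If $D$ is a point mass, the oracle's answer at that point may be the only evidence about its label. A small exceptional set is enough.

**Theorem 1.2.** *Fix $\gamma>0$. There is a learning algorithm with running time $\mathrm{poly}\cdot\varepsilon^{-O(1)}$ and the following guarantee. For every $D$ and $\varepsilon\in(0,1)$, with probability at least $1-\beta$ it outputs a polynomial time evaluable hypothesis $h$ such that*

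$$\Pr_{w\sim D}\big[h(w)\ne f(w)\text{ and }w\notin B\big]\le\varepsilon$$

*for some set $B$ of at most $\mathrm{poly}\cdot\varepsilon^{-1-\gamma}$ words. If $f$ is a DFA with $r$ states, then $h$ can be taken to be a DFA.*

In particular, the error of $h$ is at most $2\varepsilon$ whenever no single word has probability above $\varepsilon^{2+\gamma}/\mathrm{poly}$. In both theorems the degree of $\mathrm{poly}$ depends on $\gamma$, and we have not optimized it.

The exponents of $T$ and $\varepsilon$ are best possible for efficient algorithms, under a standard average-case assumption.

**Theorem 1.3.** *Assume the hypergraph planted clique conjecture (Conjecture 5.1), and fix $\gamma\in(0,1/2)$. No polynomial time repair algorithm makes at most $\mathrm{poly}\cdot T^{1/2-\gamma}$ errors with probability $3/4$. No polynomial time learning algorithm has the guarantee of Theorem 1.2 with $\beta=1/4$ and $|B|\le\mathrm{poly}\cdot\varepsilon^{-1+\gamma}$. Both statements hold already for DFAs over $\{0,1\}$ and independent flips with $\delta=1/3$.*

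The main ingredient of the algorithms is a decoder for a single word. We cut the word into a constant number of blocks, and let each block range over a pool of substitutes taken from the other inputs. The resulting labels form a low-rank tensor. Because the adversary chooses the inputs, it may corrupt an entire line of this tensor. It cannot do so on a large plane, which has many more entries than bits in its description. We show that the planes determine the desired entry once three blocks are well represented in their pools. The decoder need not know which blocks these are. A counting argument then shows that only about $\sqrt T$ words lack three such blocks.

### 1.3 Other Related Work

Persistent noise in membership queries goes back to Goldman et al. (1993). Under cryptographic assumptions, it cannot be removed for all concept classes (Feldman and Shah, 2009), and DFAs cannot be learned without queries even from correct labels (Kearns and Valiant, 1994). Golowich et al. (2025) learn low-rank sequence models from queries whose average error is inverse polynomially small. Persistent errors are also studied in clustering (Mazumdar and Saha, 2017), including in a semi-random model (Del Pia et al., 2022). Our lower bound follows the use of hypergraph planted clique for tensor problems by Brennan and Bresler (2020) and Luo and Zhang (2022).

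## 2 Preliminaries and Tools

The empty word is $\lambda$. For a matrix, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms, and $|\cdot|_1$ is the sum of the absolute values of the entries. We set $\mathrm{sign}(0)=+1$.

A function of rank at most $r$ has the form

$$f(w)=\alpha^\top A_w\,\omega,\qquad A_{uv}=A_uA_v,\qquad A_\lambda=I, \tag{2}$$

with $\alpha,\omega\in\mathbb R^r$ and $A_w\in\mathbb R^{r\times r}$ (Carlyle and Paz, 1971; Fliess, 1974). We fix one such representation for the analysis and put $R=r^2$.

**Pools and rich words.** A *pool* is a nonempty finite set of words. Let $n$ be a positive integer, chosen in Section 3.

**Definition 2.1.** Let $P$ be a pool. A vector $c\in\mathbb R^P$ is *spread* if $\|c\|_1\le R$ and $\|c\|_\infty\le1/n$. A word $z\in P$ is *rich in $P$* if $A_z=\sum_{q\in P}c(q)A_q$ for some spread $c$. Otherwise it is *poor in $P$*.

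**Lemma 2.2.** *Every pool has at most $nR$ poor words.*

*Proof.* We use barycentric spanners (Awerbuch and Kleinberg, 2008). From a finite family of vectors in $\mathbb R^R$, choose a basis of its span with maximum volume. By Cramer's rule, every member of the family is a combination of this basis with coefficients in $[-1,1]$.

Apply this to $(A_q)_{q\in P}$, remove the chosen words, and repeat on the remaining words. Stop after $n$ rounds, or earlier if no word remains. At most $nR$ words are removed. A surviving word has $n$ representations with disjoint supports, each with at most $R$ coefficients in $[-1,1]$. Their average is spread. ∎

**Denoising planes.** The randomness of $\sigma$ enters the algorithms only through the next lemma.

**Definition 2.3.** An *$(N,t)$-plane* is an array of words $(x\,q\,y\,q'z)_{q\in Q,\,q'\in Q'}$. Here $x,y,z$ have length at most $N$, and $Q,Q'$ are pools of at most $t$ words, each of length at most $m$.

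For $N\ge m$ and $t\ge1$, define

$$\kappa=8(m+1)\Big(5N\ln(|\Sigma|+1)+5+\ln\tfrac3\beta\Big),\qquad \Delta=\big\lceil\sqrt{\kappa t}\,\big\rceil,\qquad E=\Big\lceil\frac{18r\Delta^2}{\delta^2}\Big\rceil. \tag{3}$$

The procedure $\mathsf{Denoise}$ queries all words of a plane, obtaining a matrix $G$. It returns a rational matrix $L$ that maximizes $\langle G,L\rangle-\Delta\|L\|_*$, up to an additive error of $1$, over matrices with entries in $[-1,1]$. The ellipsoid method does this in deterministic polynomial time.

**Lemma 2.4.** *With probability at least $1-\beta/3$ over $\sigma$, the following event $\mathcal E$ holds. For every admissible $g$ and every $(N,t)$-plane with true label matrix $X$, the output of $\mathsf{Denoise}$ satisfies $|L-X|_1\le E$.*

The bound $E$ is linear in $t$, while a plane has up to $t^2$ entries. The proof is in Appendix B. It combines the usual analysis of nuclear norm penalties (Negahban and Wainwright, 2011) with the robustness of convex programs to monotone adversaries (Feige and Kilian, 2001; Candès et al., 2011).

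**Learning without noise.** We use the classical exact learners as a black box.

**Lemma 2.5** (Angluin, 1987; Beimel et al., 2000). *There are a polynomial $M=M(r,m,|\Sigma|)$ and a deterministic algorithm $\mathsf{Exact}$ with the following property. Let $f':\Sigma^*\to\{\pm1\}$ have rank at most $r$. Suppose that membership queries are answered by $f'$. Suppose also that each proposed hypothesis is either accepted, or answered by a word of length at most $m$ on which it differs from $f'$. Then $\mathsf{Exact}$ has a hypothesis accepted within $M$ steps.*

*The hypotheses are signs of weighted automata over $\mathbb Q$. For DFA targets with $r$ states, the same statement holds with DFA hypotheses.*

A counterexample to the sign of a weighted automaton is also a counterexample to the automaton, so the algorithm of Beimel et al. applies. Its numbers have polynomial bit length because its linear systems have entries $\pm1$. We count bit operations, so queries and hypotheses have length at most $M$.

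## 3 Algorithm for a Given Set of Words

This section proves Theorem 1.1. Its subroutines are stated for an arbitrary distribution on words, since Section 4 uses them again.

Let $k\ge3$ be a constant integer and $s\ge2$ an integer. Set

$$t=ms,\qquad N=k(m+1)+M,\qquad n=\Big\lceil\sqrt{5kR^kE}\,\Big\rceil, \tag{4}$$

with $E$ as in (3). Note that $\kappa$ does not depend on $s$. We have $\Delta^2\le4\kappa ms$ and $E\le19r\Delta^2/\delta^2$. Therefore

$$n\le n_0\sqrt s,\qquad\text{where } n_0=40\sqrt{kR^kr\kappa m}\,/\,\delta=\mathrm{poly}. \tag{5}$$

### 3.1 Decoding One Word

The decoder receives a word written as

$$w=z_1a_1z_2a_2\cdots z_da_d\,v,$$

where $d\le k$, $a_j\in\Sigma\cup\{\lambda\}$ and $|v|\le M$. It also receives pools $P_j\ni z_j$, each with at most $t$ words of length at most $m$. We call the $z_j$ *blocks*. Define a tensor on $P_1\times\dots\times P_d$ by

$$F(q_1,\dots,q_d)=f(q_1a_1\cdots q_da_d\,v).$$

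We also view a tensor as a multilinear form. Let $e_j\in\mathbb R^{P_j}$ be the indicator vector of $z_j$, so that $f(w)=F(e_1,\dots,e_d)$. We write $Y\times_jc$ for the contraction of mode $j$ of a tensor $Y$ with a vector $c$.

Let $I$ be a pair of modes of $Y$. An *$I$-slice* is the matrix obtained by fixing the indices of all other modes. Let $\|Y\|_I$ be the largest $|\cdot|_1$-norm of an $I$-slice. Every $I$-slice of $F$ is the label matrix of an $(N,t)$-plane.

> **Algorithm 1** $\mathsf{Decode}$
>
> 1. If $d<3$, output $+1$.
> 2. For every pair $I\subseteq[d]$, run $\mathsf{Denoise}$ on the plane of every $I$-slice. Assemble the results into a tensor $\hat F^I$.
> 3. For every $j\in[d]$, search for a spread vector $c\in\mathbb R^{P_j}$ such that
> $$\big\|\hat F^I\times_j(c-e_j)\big\|_I\le(R+1)E\qquad\text{for all pairs } I\not\ni j.$$
> If one is found, say that $j$ *passes* and set $\hat c_j=c$. Otherwise set $\hat c_j=e_j$.
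> 4. If fewer than two modes pass, output $+1$. Otherwise let $I$ be the first two passing modes, and output $\mathrm{sign}\,\hat F^I(\hat c_1,\dots,\hat c_d)$.

Each search in step 3 is a linear program with rational data. Thus $\mathsf{Decode}$ runs in time $\mathrm{poly}\cdot(t^k)^{O(1)}$.

A poor block may pass the test in step 3. The next lemma shows that this does no harm.

**Lemma 3.1.** *Assume $\mathcal E$. If $z_j$ is rich in $P_j$ for at least three indices $j$, then $\mathsf{Decode}$ outputs $f(w)$.*

*Proof.* We begin with an elementary bound. Let $Y$ have at most $k$ modes, and let $I$ be a pair of them. Suppose that every argument $x_i$ has $\|x_i\|_1\le R$, and that the two arguments in $I$ are spread. Expanding over the indices outside $I$ gives

$$\big|Y\big((x_i)_i\big)\big|\le\frac{R^{k-2}}{n^2}\,\|Y\|_I. \tag{6}$$

By $\mathcal E$, we have $\|\hat F^I-F\|_I\le E$ for every $I$. Hence, for $j\notin I$ and any spread $c$,

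$$\big\|(\hat F^I-F)\times_j(c-e_j)\big\|_I\le(R+1)E. \tag{7}$$

Let $J$ consist of three indices of rich blocks. For $j\in J$, let $c_j$ be a spread vector from Definition 2.1. By (2),

$$F\times_jc_j=F\times_je_j\qquad(j\in J). \tag{8}$$

By (7) and (8), every $j\in J$ passes. Moreover, for every $j\in[d]$ and every pair $I\not\ni j$,

$$\big\|F\times_j(\hat c_j-e_j)\big\|_I\le2(R+1)E\le4RE. \tag{9}$$

If $j$ passes, this follows from the test and (7). Otherwise the left side is zero.

Now start with the arguments $x_j=c_j$ for $j\in J$ and $x_j=e_j$ for $j\notin J$. By (8), $F(x_1,\dots,x_d)=f(w)$. Replace $x_j$ by $\hat c_j$ for $j=1,\dots,d$ in turn. Throughout this process, all three arguments in $J$ are spread, and every argument has $\ell_1$-norm at most $R$.

Step $j$ changes the value of $F$ by $F\times_j(\hat c_j-e_j)$ evaluated at the other arguments. For $j\in J$ this uses (8). Choose a pair $I\subseteq J\setminus\{j\}$. By (6) and (9), the change is at most $4R^{k-1}E/n^2$ in absolute value.

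Finally, replace $F$ by the tensor $\hat F^I$ of step 4. The two arguments in this pair $I$ are spread, so by (6) the value changes by at most $R^{k-2}E/n^2$. Altogether,

$$\big|\hat F^I(\hat c_1,\dots,\hat c_d)-f(w)\big|\le\frac{(4k+1)R^{k-1}E}{n^2}<1,$$

by (4). Since $f(w)=\pm1$, the sign is correct. ∎

### 3.2 Cutting Words into Blocks

Let $\mu$ be an explicitly given distribution on words of length at most $m$. Let $\mu[u]$ be the probability that a word drawn from $\mu$ has prefix $u$. The pool following $u$ is

$$P(u)=\{\lambda\}\cup\{z:\ \mu[uz]>\mu[u]/s\}.$$

This set is closed under taking prefixes. It has at most $s-1$ words of each length $1,\dots,m$, and no longer words. Hence $|P(u)|\le t$.

> **Algorithm 2** $\mathsf{Parse}(w)$
>
> 1. Set $u_0=\lambda$.
> 2. For $j=1,\dots,k$:
>    - Set $P_j=P(u_{j-1})$. Let $z_j$ be the longest word of $P_j$ such that $u_{j-1}z_j$ is a prefix of $w$.
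>    - If $u_{j-1}z_j=w$, set $d=j$ and $a_j=v=\lambda$, declare $w$ *short*, and stop.
>    - Otherwise let $a_j$ be the next letter of $w$, and set $u_j=u_{j-1}z_ja_j$.
> 3. Set $d=k$, write $w=u_kv$, and declare $w$ *long*.

The *stem* of $w$ is $z_1a_1\cdots z_da_d$. A short word is its own stem. The stem of a long word is called a *long stem*. We write $\mathsf{Label}(w)$ for the output of $\mathsf{Decode}$ on the parse of $w$.

**Lemma 3.2.** *Let $u$ be a long stem. Then $\mu[u]\le s^{-k}$. Moreover, every word $uv$ is long, and has the same stem, blocks and pools.*

*Proof.* By the maximality of $z_j$, we have $z_ja_j\notin P(u_{j-1})$. Thus $\mu[u_j]\le\mu[u_{j-1}]/s$ for $j=1,\dots,k$, which proves the first claim. Since $P(u_{j-1})$ is closed under prefixes, it contains no extension of $z_ja_j$. So iteration $j$ does not depend on the letters after $a_j$. ∎

### 3.3 The Number of Bad Stems

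Call a stem *good* if $z_j$ is rich in $P_j$ for at least three indices $j$, and *bad* otherwise. By Lemma 3.1, on $\mathcal E$,

$$\mathsf{Label}(w)=f(w)\quad\text{whenever the stem of } w \text{ is good and } |v|\le M. \tag{10}$$

**Lemma 3.3.** *For every $\mu$, there are at most $\Lambda s^{k/2+1}$ bad stems, where*

$$\Lambda=k^3(|\Sigma|+1)^km^2(n_0R)^{k-2}=\mathrm{poly}.$$

*Proof.* To describe a bad stem, first give its number $d\le k$ of blocks. Then give a set of $\min(2,d)$ positions that includes the positions of all its rich blocks. There are at most $k^3$ such choices.

Next give $z_1,a_1,z_2,a_2,\dots$ in order. The earlier choices determine $P_j$. At a selected position there are at most $t$ choices for $z_j$. At each of the at most $k-2$ other positions, $z_j$ is poor in $P_j$, so Lemma 2.2 leaves at most $nR$ choices. Each $a_j$ has at most $|\Sigma|+1$ choices.

The total is at most $k^3(|\Sigma|+1)^kt^2(nR)^{k-2}$. The lemma follows from $t=ms$ and (5). ∎

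### 3.4 The Repair Algorithm

*Proof of Theorem 1.1.* Take $k=\max(3,\lceil1/\gamma\rceil)$ and $s=\lfloor T^{1/k}\rfloor+1$. Let $\mu$ be uniform on $S$. The algorithm outputs $\mathsf{Label}(w)$ for each $w\in S$.

The parameters do not depend on $S$ or $g$, so neither does $\mathcal E$. Assume that $\mathcal E$ holds. Every prefix $u$ of a word of $S$ has $\mu[u]\ge1/T>s^{-k}$. By Lemma 3.2, every word of $S$ is therefore short. By (10), each mislabelled word is a bad stem. By Lemma 3.3 and $s\le2T^{1/k}$, their number is at most

$$\Lambda s^{k/2+1}\le2^k\Lambda\,T^{1/2+1/k}\le\mathrm{poly}\cdot T^{1/2+\gamma}.$$

The running time bound follows from $t^k\le(2m)^kT$. ∎

## 4 Algorithm for General Distributions

A hypothesis must label new words without the oracle, so it cannot call $\mathsf{Decode}$. However, the richness of a block does not depend on what follows it. A good long stem $u$ therefore gives an exact membership oracle for the function $v\mapsto f(uv)$, and we can run a noise-free learner on that function. The bad long stems are few and each has small probability, so they can be ignored.

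Set

$$k=2+\lceil4/\gamma\rceil,\qquad s=\big\lceil(4\Lambda/\varepsilon)^{2/(k-2)}\big\rceil,\qquad W=k\big(t(|\Sigma|+1)\big)^k.$$

This choice is not circular, because $\Lambda$ does not depend on $s$. There are at most $W$ stems. They can be listed by enumerating the possible blocks and letters in order.

> **Algorithm 3** $\mathsf{Learn}$
>
> 1. Draw $\lceil s^{2k}(m\ln(|\Sigma|+1)+\ln(3/\beta))\rceil$ words from $D$. Let $\mu$ be their empirical distribution, and list all stems.
> 2. For every short word $w$, store $h(w)=\mathsf{Label}(w)$.
> 3. Draw a second sample $Z$ of $\lceil\frac2\varepsilon((M+1)W+\ln(3/\beta))\rceil$ words from $D$.
> 4. For every long stem $u$, run $\mathsf{Exact}$ for at most $M$ steps, as follows.
>    - Answer a membership query $v$ with $\mathsf{Label}(uv)$.
>    - Given a hypothesis $h'$, return a word $v$ with $uv\in Z$ and $h'(v)\ne\mathsf{Label}(uv)$. If there is none, accept and set $h_u=h'$.
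>    - If the run ends without an accepted hypothesis, set $h_u\equiv+1$.
> 5. Output $h$, where $h(uv)=h_u(v)$ for every long stem $u$.

*Proof of Theorem 1.2.* By Lemma 3.2, the long stems form a prefix-free set, and a word is long exactly when it extends one of them. So $h$ is a finite prefix tree on the short words, with the hypothesis $h_u$ attached at each long stem $u$. It can be evaluated in polynomial time, and it is a DFA if all the $h_u$ are DFAs. Since $k$ is constant, the running time is $\mathrm{poly}\cdot\varepsilon^{-O(1)}$.

Assume $\mathcal E$, which fails with probability at most $\beta/3$. We consider three kinds of words.

**Short words.** Let $B$ be the set of bad short words. By (10), $h$ is correct on all other short words. By Lemma 3.3,

$$|B|\le\Lambda s^{(k+2)/2}\le2^k\Lambda\,(4\Lambda/\varepsilon)^{1+4/(k-2)}\le\mathrm{poly}\cdot\varepsilon^{-1-\gamma}.$$

**Words with a bad long stem.** There are at most $(|\Sigma|+1)^m$ words of length at most $m$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/3$ we have $D[u]\le\mu[u]+s^{-k}$ for all $u$. By Lemmas 3.2 and 3.3, the words with a bad long stem then have total probability at most

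$$\Lambda s^{k/2+1}\cdot2s^{-k}=2\Lambda s^{-(k-2)/2}\le\varepsilon/2.$$

**Words with a good long stem.** Condition on the first sample, which fixes the good long stems. Let $u$ be one of them. The function $f_u(v)=f(uv)$ has rank at most $r$, and it is a DFA with $r$ states if $f$ is. By (10), $\mathsf{Label}(uv)=f_u(v)$ whenever $|v|\le M$, and we may assume $M\ge m$. So every answer given in step 4 is valid for $f_u$. By Lemma 2.5, a hypothesis is accepted. Thus $h$ agrees with $f$ on every word of $Z$ with a good long stem.

Each accepted hypothesis has at most $M$ bits. There are therefore at most $2^{(M+1)W}$ ways to assign hypotheses to the good long stems. Consider an assignment whose errors on words with good long stems have probability above $\varepsilon/2$. It makes no such error on $Z$ with probability at most $e^{-\varepsilon|Z|/2}$. By a union bound, with probability at least $1-\beta/3$ every such assignment errs on $Z$, and so is not the output.

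Outside $B$, the total error is thus at most $\varepsilon$, with probability at least $1-\beta$. ∎

## 5 Lower Bound

We first note that, for DFAs, the growth with $T$ has no statistical cause. Choose the $r$-state DFA that agrees most often with $g$ on the words of length at most $m$. Let $U$ be the set of these words on which it differs from $f$. Then $\sum_{w\in U}f(w)g(w)\le0$, and so $\sum_{w\in U}\sigma(w)\le0$ by (1). For a fixed DFA, this has probability at most $e^{-\delta^2|U|/2}$. There are at most $2^rr^{r|\Sigma|}$ DFAs to consider. Hence, with probability at least $1-\beta$,

$$|U|\le\frac{2}{\delta^2}\Big(r|\Sigma|\ln r+r+\ln\frac1\beta\Big).$$

A lower bound that grows with $T$ must therefore be computational.

**Hypergraph planted clique.** In the *null* distribution, each $k$-subset of $V$ vertices is a hyperedge independently with probability $1/2$. In the *planted* distribution, we also choose a uniformly random set $C$ of $K$ vertices and make all its $k$-subsets hyperedges.

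**Conjecture 5.1** (see Luo and Zhang, 2020; 2022). *Fix $k\ge2$ and $a\in(0,1/2)$, and let $K=\lfloor V^a\rfloor$. For every randomized polynomial time test between these distributions, the two error probabilities sum to more than $1/2$ for all large $V$.*

**Reduction from planted clique to repair.** A small DFA can recognize the tuples that lie inside the clique. When $k$ is large, the number of these tuples exceeds any fixed power of the number of states.

*Proof of Theorem 1.3.* Suppose that a polynomial time algorithm $\mathcal A$ makes at most $p(r,m)\,T^{1/2-\gamma}$ errors with probability $3/4$, where $p$ is a polynomial. Let $b=\deg p+1$ and $a=(1-\gamma)/2$. Fix an integer $k>2b/\gamma$.

Take $V=k2^\ell$ with $\ell\to\infty$, and put $K=\lfloor V^a\rfloor$ and $\nu=K/k$. Split the vertices into equal parts $V_1,\dots,V_k$, and identify each part with $\{0,1\}^\ell$. Let $m=k\ell$ and $S=\{0,1\}^m=V_1\times\dots\times V_k$. Then $T=|S|\le V^k$.

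Given a hypergraph, we simulate an oracle with independent coins, storing each answer for reuse:

- if $w\in S$ is a hyperedge, then $g(w)=+1$ with probability $2/3$;
- if $w\in S$ is not a hyperedge, then $g(w)=-1$;
- if $w\notin S$, then $g(w)=+1$ with probability $1/3$.

Run $\mathcal A$ on $S$ with $r=K\ell+2$, stopping it at its time bound. Let $X_j$ be the set of vertices of $V_j$ that occur in at least $\nu^{k-1}/2$ tuples labelled $+1$. Answer "planted" if every $X_j$ has size at least $\nu/2$ and at least $3/4$ of the tuples in $X_1\times\dots\times X_k$ are hyperedges. In all other cases answer "null". This test takes time polynomial in $V$.

**The planted case.** Let $C_j=C\cap V_j$. With probability $1-o(1)$, we have $|C_j|=(1+o(1))\nu$ for all $j$. Fix such a $C$, and let $f$ be $+1$ exactly on $C_1\times\dots\times C_k$.

To recognize this language, take the prefix tree of each $C_j$ and identify its leaves with the root of the next tree. The leaves of the last tree become one accepting state, and we add a rejecting sink. This DFA has at most $K\ell+2=r$ states.

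Given $C$, the answers $g(w)$ are independent. Each is $+1$ with probability $2/3$ if $f(w)=+1$, and with probability $1/3$ otherwise. So $g$ is exactly an oracle for $f$ with independent flips and $\delta=1/3$.

For large $V$ we have $r,m\le V$ and $p(r,m)\le V^b$. With probability at least $3/4$, the number of errors of $\mathcal A$ is thus at most

$$V^{b+k(1/2-\gamma)}=V^{b-k\gamma/2}\cdot V^{ak}=o(\nu^k).$$

A vertex of $C_j$ lies in $(1+o(1))\nu^{k-1}$ tuples with $f=+1$, and any other vertex of $V_j$ lies in none. So each vertex of the symmetric difference $X_j\triangle C_j$ lies in at least $\nu^{k-1}/3$ mislabelled tuples. Different vertices of $V_j$ lie in different tuples, and hence $|X_j\triangle C_j|=o(\nu)$.

It follows that $|X_j|=(1+o(1))\nu$, and that a $1-o(1)$ fraction of $X_1\times\dots\times X_k$ lies inside the clique. The test answers "planted".

**The null case.** Fix sizes $x_1,\dots,x_k\ge\nu/2$, and let $x$ be the largest. There are at most $V^{kx}$ choices of sets with these sizes. By Hoeffding's inequality, each choice has hyperedge density at least $3/4$ with probability at most $\exp(-\frac18\prod_jx_j)\le e^{-x\nu/16}$. There are at most $V^k$ choices of sizes, and $\nu/\ln V\to\infty$. So with probability $1-o(1)$ no such sets exist, and the test answers "null".

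The two error probabilities sum to at most $1/4+o(1)$, contradicting Conjecture 5.1. This proves the statement about repair.

For learning, suppose that $|B|\le\mathrm{poly}\cdot\varepsilon^{-1+\gamma}$ were achievable. Run the learner with $D$ uniform on $S$ and $\varepsilon=T^{-1/(2-\gamma)}$, and label $S$ with its hypothesis. The number of errors is at most

$$\varepsilon T+|B|\le\mathrm{poly}\cdot T^{(1-\gamma)/(2-\gamma)}.$$

The exponent is below $1/2$, which contradicts the statement about repair. ∎

## 6 Conclusion

A persistently faulty oracle for an automaton can be repaired on arbitrary inputs without any trusted label, even when an adversary controls a random set of almost half of its answers. Under the hypergraph planted clique conjecture, the number of errors left by the best efficient algorithms grows as $T^{1/2}$, up to an arbitrarily small change in the exponent. The same decoder gives a distribution-free learner whose exceptional set has the optimal exponent in $1/\varepsilon$.

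Our bounds have high degree in $r$ and $m$, and it remains open whether $\mathrm{poly}\cdot\sqrt T$ errors can be achieved with no loss in the exponent. Our denoising step needs small rank over the reals, so weighted automata over finite fields also remain open.

## References

Angluin, D. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

Angluin, D., Kriķis, M., Sloan, R. H., and Turán, G. Malicious omissions and errors in answers to membership queries. *Machine Learning*, 1997.

Angluin, D. and Slonim, D. K. Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning*, 1994.

Awasthi, P., Feldman, V., and Kanade, V. Learning using local membership queries. *COLT*, 2013.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *JACM*, 2000.

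Blum, M., Luby, M., and Rubinfeld, R. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

Bshouty, N. H. and Owshanko, A. Learning regular sets with an incomplete membership oracle. *COLT*, 2001.

Candès, E. J., Li, X., Ma, Y., and Wright, J. Robust principal component analysis? *JACM*, 2011.

Carlyle, J. W. and Paz, A. Realizations by stochastic finite automata. *JCSS*, 1971.

Chen, L., Velasquez, A., and Trivedi, A. CEDAR: Automata as verifiable interfaces for language-guided embodied action. arXiv:2608.27797, 2026.

Del Pia, A., Ma, M., and Tzamos, C. Clustering with queries under semi-random noise. *COLT*, 2022.

Feige, U. and Kilian, J. Heuristics for semirandom graph problems. *JCSS*, 2001.

Feldman, V. On the power of membership queries in agnostic learning. *JMLR*, 2009.

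Feldman, V. and Shah, S. Separating models of learning with faulty teachers. *Theoretical Computer Science*, 2009.

Fliess, M. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 1974.

Goldman, S. A., Kearns, M. J., and Schapire, R. E. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 1993.

Golowich, N., Liu, A., and Shetty, A. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

Gopalan, P., Kalai, A. T., and Klivans, A. R. Agnostically learning decision trees. *STOC*, 2008.

Jackson, J., Shamir, E., and Shwartzman, C. Learning with queries corrupted by classification noise. *Discrete Applied Mathematics*, 1999.

Kearns, M. and Valiant, L. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.

Luo, Y. and Zhang, A. R. Open problem: Average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.

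Luo, Y. and Zhang, A. R. Tensor clustering with planted structures: Statistical optimality and computational limits. *Annals of Statistics*, 2022.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Mazumdar, A. and Saha, B. Clustering with noisy queries. *NeurIPS*, 2017.

Negahban, S. and Wainwright, M. J. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, 2011.

Ron, D. and Rubinfeld, R. Learning fallible deterministic finite automata. *Machine Learning*, 1995.

Sloan, R. Types of noise in data for concept learning. *COLT*, 1988.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Preliminaries

The following two facts can be found in Vershynin (2018, Chapters 2 and 4).

**Theorem A.1** (Hoeffding's inequality). *Let $Y_i$ be finitely many independent random variables of mean zero, where $Y_i$ lies in an interval of length $l_i$. For $\tau>0$,*

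$$\Pr\Big[\sum_iY_i\ge\tau\Big]\le\exp\Big(-2\tau^2\Big/\sum_il_i^2\Big).$$

**Lemma A.2** (Nets). *The unit sphere of $\mathbb R^d$ has a $\frac14$-net of size at most $9^d$. For any matrix $\Xi$, we have $\|\Xi\|\le2\max\phi^\top\Xi\psi$, where $\phi$ and $\psi$ range over $\frac14$-nets of the two unit spheres.*

## B Deferred Proof from Section 2

*Proof of Lemma 2.4.* Let $\xi(w)=f(w)(\sigma(w)-\delta)$. These variables are independent, have mean zero, and each lies in an interval of length $2$. For a plane, let $\Xi$ be the matrix of the values of $\xi$ on its words.

**Step 1: with probability at least $1-\beta/3$, every $(N,t)$-plane has $\|\Xi\|\le\Delta$.**

Fix a plane and unit vectors $\phi\in\mathbb R^Q$ and $\psi\in\mathbb R^{Q'}$. Then

$$\phi^\top\Xi\psi=\sum_wb_w\,\xi(w),\qquad b_w=\sum_{(q,q'):\ xqyq'z=w}\phi(q)\psi(q').$$

Given $w$, the length of $q$ determines the pair $(q,q')$. So each $b_w$ has at most $m+1$ terms, and Cauchy–Schwarz gives $\sum_wb_w^2\le m+1$. By Theorem A.1,

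$$\Pr\big[\phi^\top\Xi\psi\ge\Delta/2\big]\le\exp\Big(-\frac{\Delta^2}{8(m+1)}\Big)\le\exp\Big(-t\Big(5N\ln(|\Sigma|+1)+5+\ln\tfrac3\beta\Big)\Big).$$

There are at most $(|\Sigma|+1)^{3N+2mt}\le(|\Sigma|+1)^{5Nt}$ planes. For each, there are at most $9^{2t}\le e^{5t}$ pairs of net vectors. A union bound and Lemma A.2 complete this step. The resulting event depends on $\sigma$ and not on $g$.

**Step 2: if $\|\Xi\|\le\Delta$, then $|L-X|_1\le E$.**

The matrix $X$ has rank at most $r$ by (2). Put $H=X-L$. Since $X_{ij}=\pm1$ and $|L_{ij}|\le1$, we have $H_{ij}=X_{ij}|H_{ij}|$. Admissibility gives $X_{ij}G_{ij}\ge\delta+X_{ij}\Xi_{ij}$. Multiplying by $|H_{ij}|$ and summing, we get

$$\langle G,H\rangle\ge\delta|H|_1+\langle\Xi,H\rangle\ge\delta|H|_1-\Delta\|H\|_*.$$

The matrix $X$ is feasible for the convex program, so

$$\langle G,H\rangle\le\Delta\big(\|X\|_*-\|L\|_*\big)+1.$$

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the column space and row space of $X$. Write $H''=(I-\Pi_1)H(I-\Pi_2)$ and $H'=H-H''$. Then $H'$ has rank at most $2r$, and $\|H'\|_F\le\|H\|_F$. The matrices $X$ and $H''$ have orthogonal column spaces and orthogonal row spaces, so

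$$\|L\|_*\ge\|X-H''\|_*-\|H'\|_*=\|X\|_*+\|H''\|_*-\|H'\|_*.$$

Combining the last three displays with $\|H\|_*\le\|H'\|_*+\|H''\|_*$ gives

$$\delta|H|_1\le2\Delta\|H'\|_*+1\le2\Delta\sqrt{2r}\,\|H\|_F+1.$$

Every entry of $H$ has absolute value at most $2$, so $\|H\|_F^2\le2|H|_1$. Hence

$$\delta|H|_1\le4\Delta\sqrt{r|H|_1}+1\le\frac\delta2|H|_1+\frac{8r\Delta^2}\delta+1.$$

Therefore $|H|_1\le16r\Delta^2/\delta^2+2/\delta\le E$. ∎
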